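# Approximate Self-Adjointness and Single-Seed Partitioning for Order-Preserving Hypergraph Laplacians

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of local graph partitioning rests on the linearity and symmetry of the heat kernel. Hypergraph Laplacians are nonlinear, and rank-independent guarantees for their diffusions have required a large seed set or an unproven hypothesis. We prove a substitute for symmetry. It applies to every norm-based potential whose hyperedge terms are order-preserving and contain a fraction $\omega$ of the standard term. Let $K=\max_h \operatorname{vol}(h)/(\omega w_h)$. Up to explicit losses, the heat diffusion and the resolvent can be moved across an inner product of non-negative vectors if one side is raised to a power $p=\Theta(1/\log K)$.

We then construct such a potential for every symmetric submodular cut function. Consider a set of volume $k$ and conductance $\phi$, with all degrees at least one. From most single seeds in this set, the diffusion produces a sweep set of cut-to-volume ratio $O(\sqrt\phi)$ and volume $k^{O(\log K)}$, with absolute constants. This is a conductance guarantee whenever that volume is at most half of the total. For the standard cut function, $\omega=1$ and the process is the usual continuous-time hypergraph diffusion. For other cut functions we take $\omega=\phi$. The order of $p$ in the heat inequality is optimal.

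## 1 Introduction

Diffusions can find a sparse cut near a given vertex of a graph without reading the whole graph [2, 23]. Suppose a small set $S$ has conductance $\phi$. Then the heat diffusion $P_t$, started at a typical $v\in S$, has a sweep set of conductance $O(\sqrt\phi)$ and volume polynomial in $\operatorname{vol}(S)$ [17, 22].

The proof has three steps:

1. Heat started from $\mathbf 1_S$ leaves $S$ slowly.
2. Therefore heat started from a typical $\mathbf 1_v$ leaves $S$ slowly.
3. A slowly decaying vector can be rounded by Cheeger's inequality.

The second step is the identity
$$\langle P_t\mathbf 1_v,\mathbf 1_S\rangle_D=\langle \mathbf 1_v,P_t\mathbf 1_S\rangle_D. \tag{1}$$

**From graphs to hypergraphs.** The first and third steps carry over to the hypergraph Laplacian [1, 9, 18]. Identity (1) does not, since a solution is no longer a superposition of single-seed solutions.

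Ameranis, Chen, DePavia, Orecchia and Tani [1, Appendix D] identify an unproven assumption in the heat-equation analysis of Ikeda et al. [16]. In its place, they assume that the Rayleigh quotient from a random seed is at most $c_{G,S}$ times the one from $\mathbf 1_S$. They obtain conductance $O(\sqrt{c_{G,S}\phi})$ and ask what can be proved about $c_{G,S}$. They also note that a constant is unlikely in general, because of the hardness of vertex expansion [20].

**This paper.** We prove a nonlinear form of (1). For small target sets, it yields the conclusion sought in [1], with an absolute constant in place of $c_{G,S}$ and no hypothesis on the dynamics. The argument covers a class of the norm-based potentials of [1] that is rich enough to represent every symmetric submodular cut function.

**Other related work on hypergraph diffusions.** For the standard cut function and rank $r$, graph methods on the clique expansion give $O(\sqrt{r\phi})$. Liu et al. [19] treat cardinality-based cut functions, with a rank-dependent bound and an averaging hypothesis. Fountoulakis, Li and Yang [14] obtain a rank-independent bound for submodular cut functions. Their bound scales with the inverse of the fraction of $S$ that is seeded, which is $\operatorname{vol}(S)/d_v$ for one seed. See [8] for a recent variant. Yoshida [25] computes standard hypergraph PageRank vectors in almost-linear time.

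The global analysis of Takai et al. [24] assumes an averaging inequality, their (13). Their local theorem is stated without it. However, its proof in the arXiv version uses their Proposition 3, which places PageRank below the stationary distribution away from the seed. That claim fails next to the seed on a long path.

Several of our tools are adapted from analysis:

- small powers of supersolutions, from Moser [21];
- Picone's inequality [3];
- interpolation between a forward and a backward flow [4];
- the link between heat kernels and spectral profiles [11, 15].

## 2 Background: spectral hypergraph theory

Let $G=(V,E,w)$ have positive weights and hyperedges of size at least two. Put $d_i=\sum_{h\ni i}w_h$, $D=\operatorname{diag}(d)$ and $\operatorname{vol}(S)=\sum_{i\in S}d_i$. We scale the weights so that **every $d_i\ge1$**. We write $\langle x,y\rangle_D=\sum_i d_ix_iy_i$. Powers, products, inequalities, $\vee$ (maximum) and $\wedge$ (minimum) act entrywise.

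**Cut functions.** Each hyperedge has a symmetric submodular function $\delta_h:2^h\to[0,1]$ with $\delta_h(\emptyset)=0$. Its Lovász extension $\bar\delta_h(x)=\int_{\mathbb R}\delta_h(\{x>a\})\,da$ is a seminorm. It is bounded by $\operatorname{osc}_h(x)=\max_hx-\min_hx$. Define
$$\varphi(S)=\frac{\sum_hw_h\,\delta_h(S\cap h)}{\operatorname{vol}(S)}.$$
This is the conductance of $S$ when $\operatorname{vol}(S)\le\operatorname{vol}(V)/2$. The *standard* cut function equals one on every nontrivial split, and has $\bar\delta_h=\operatorname{osc}_h$. A *sweep set* of $x$ at level $a$ is a nonempty set $\{x>a\}$.

**Potentials and diffusions.** Following [1], a *hyperedge term* is a function $\mathcal E_h=N_h^2$, where $N_h$ is a seminorm on $\mathbb R^h$ that vanishes on constants. The energy, potential and Laplacian are
$$\mathcal E(x)=\sum_hw_h\,\mathcal E_h(x_h),\qquad \mathcal U=\tfrac12\mathcal E,\qquad \mathcal L=\partial\,\mathcal U.$$
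The standard potential has $\mathcal E_h=\operatorname{osc}_h^2$. It is a constant multiple of $\mathcal U_\infty$ in [1].

For each $x$, the inclusion $D\dot x_t\in-\mathcal L(x_t)$, required for almost every $t$, has a unique Lipschitz solution with $x_0=x$ [1, 7]. We denote it by $P_tx$.

## 3 Our contributions

- In Section 4, we define order-preserving potentials and **construct one for every symmetric submodular cut function**. We also state our main technical inequality, which compares $\mathcal L(x)$ with $\mathcal L(y)$ for two unrelated vectors.
- In Sections 5 and 6, we deduce that **the heat diffusion and the resolvent are approximately self-adjoint**. This gives reciprocity for the nonlinear heat kernel, and upper and lower bounds on its decay.
- In Section 7, we prove a **single-seed Cheeger guarantee** in which the rank affects the size of the explored region but not the quality of the cut. We also show that our exponents for the heat diffusion have the optimal order.

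**Scope.** The conductance guarantee applies to targets of volume at most $\operatorname{vol}(V)^{c/\log K}$, for an absolute constant $c>0$. It therefore does not conflict with [20]. We do not claim that the output overlaps the target. We also do not prove the time-by-time comparison that defines $c_{G,S}$. Our argument bypasses it and runs the diffusion longer, by a factor $O(\log k\log K)$. In discrete time we need a step much smaller than the unit step of [1].

**Paper organization.** All proofs are in the Supplementary Material, whose sections are labeled by letters.

## 4 Order-preserving potentials and their Laplacians

**Definition 4.1.** A hyperedge term is *order-preserving* if, for all $x,y\in\mathbb R^h$,
$$\mathcal E_h(x\vee y)+\mathcal E_h(x\wedge y)\le\mathcal E_h(x)+\mathcal E_h(y).$$

This is the classical condition for a gradient flow to preserve the order of its initial data [10]. The term $\operatorname{osc}_h^2$ satisfies it. We make the following assumption throughout.

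**Assumption 4.2.** There is $\omega\in(0,1]$ such that each term has the form
$$\mathcal E_h=\mathcal E_h^0+\omega\operatorname{osc}_h^2\le\operatorname{osc}_h^2,$$
where $\mathcal E_h^0$ is an order-preserving term, possibly zero.

The upper bound is a normalization. We set
$$K=\max_h\frac{\operatorname{vol}(h)}{\omega\,w_h}\ge2,\qquad p=\frac1{200\log(3K)}.$$
For the standard potential, $\omega=1$. If the hypergraph is also unweighted, $K$ is at most the rank times the maximum degree.

**Submodular cut functions.** The term $\bar\delta_h^2$ of Li and Milenkovic [18] need not be order-preserving. For example, take $\bar\delta_h=\frac12(|x_1-x_2|+|x_3-x_4|)$ and the first and third coordinate vectors. We use a different norm, of a kind familiar from real interpolation [5].

**Lemma 4.3.** For every cut function $\delta_h$ as in Section 2,
$$\mathcal C_h(x)=2\int_0^\infty\min\{\bar\delta_h(y):\|x-y\|_\infty\le\ell/2\}\,d\ell$$
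is an order-preserving term, and $\bar\delta_h^2\le\mathcal C_h\le\bar\delta_h\operatorname{osc}_h$.

For the standard cut function, $\mathcal C_h=\operatorname{osc}_h^2$.

**Comparing the Laplacian at two vectors.** Call $x$ *superharmonic* if $x\ge0$ and $z+Dx\ge0$ for some $z\in\mathcal L(x)$.

**Lemma 4.4.** Let $x>0$ be superharmonic and let $y\ge0$. For all $z\in\mathcal L(x)$, $z'\in\mathcal L(y)$ and $A\in[4,(2-p)/p]$,
$$\langle z,\;x^{p-1}y^{2-p}\rangle\le A\,\langle z',\;x^py^{1-p}\rangle.$$

The subgradients $z$ and $z'$ may route heat through different vertices of a hyperedge, so they cannot be compared directly. Instead, we write both test vectors as integrals of truncations of $y$ by $cx$, over all scales $c$. Within one hyperedge, the scales at which the truncations lose are essentially confined to a range of logarithmic length $O(\log K)$. The large scales gain a term of order $1/p$, which pays for this loss.

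## 5 Heat diffusion on hypergraphs

The next theorem is our replacement for (1).

**Theorem 5.1 (Approximate self-adjointness).** Under Assumption 4.2, let $y\ge0$, $t\ge0$ and $s\in[3pt,\,t]$.

(a) If $x$ is superharmonic, then
$$\big\langle x^p,(P_sy)^{2-p}\big\rangle_D\le\big\langle(P_tx)^p,\,y^{2-p}\big\rangle_D.$$

(b) For every $x\in[0,1]^V$ and $b\ge0$,
$$\big\langle x^p,(P_sy)^{2-p}\big\rangle_D\le\big\langle(e^bP_{t+b}x+e^{-b})^p,\,y^{2-p}\big\rangle_D.$$

Applying (b) to two indicators shows that heat that can travel in one direction can also travel back.

**Corollary 5.2 (Reciprocity).** Let $0<\varepsilon\le1$, and suppose $d_v\,(P_t\mathbf 1_u)_v^2\ge\varepsilon d_u$. Then, for $b=1+\frac1p\log\frac1\varepsilon$,
$$(P_{t+b}\mathbf 1_v)_u\ge e^{-2}\varepsilon^{2/p}.$$

The choice $s=3pt$ makes $p$ cancel from the rate of decay. This is why the rate in the next theorem does not depend on $K$.

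**Theorem 5.3 (Retention of heat).** Under Assumption 4.2, let $k\ge2$ and $\phi\in(0,1]$. Let $S\neq\emptyset$ satisfy $\operatorname{vol}(S)\le k$ and $\mathcal E(\mathbf 1_S)\le\phi\operatorname{vol}(S)$. There is $S'\subseteq S$ with $\operatorname{vol}(S')\ge\frac9{10}\operatorname{vol}(S)$ such that, for all $v\in S'$ and $t\ge0$,
$$\max_{i\in S}\,(P_t\mathbf 1_v)_i\ge e^{-2}(2k)^{-2/p}\,e^{-240\phi t}.$$

More generally, single-seed decay is governed by the spectral profile
$$\Lambda(k)=\min\big\{\mathcal E(f)/\|f\|_D^2:\ 0\ne f\ge0,\ \operatorname{vol}(\operatorname{supp}f)\le k\big\}.$$

**Theorem 5.4 (Heat kernel bounds).** Under Assumption 4.2, let $k\ge\max(2,\min_id_i)$. For every vertex $v$ and all $t\ge0$,
$$\|P_t\mathbf 1_v\|_\infty\le d_v/k+\sqrt{d_v}\,e^{-\Lambda(k)t/2}.$$
For some vertex $v$ and all $t\ge0$,
$$\|P_t\mathbf 1_v\|_\infty\ge e^{-2}(2k)^{-2/p}\,e^{-12\Lambda(k)t}.$$

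The upper bound follows the usual truncation argument. For graphs, the lower bound comes from an eigenvector expansion, which is unavailable here.

## 6 Resolvents on hypergraphs

For $\lambda>0$, let $J_\lambda x$ be the minimizer of $\mathcal U(\xi)+\frac\lambda2\|\xi-x\|_D^2$. In the notation of [1] this is $\mathcal R_\lambda(\lambda Dx)$, and $DJ_\lambda x$ is the Personalized PageRank vector with seed $Dx$.

**Theorem 6.1.** Under Assumption 4.2, for $\lambda\in(0,1]$ and $x,y\in[0,1]^V$,
$$\big\langle x,(J_\lambda y)^2\big\rangle_D\le4\,\big\langle(J_\lambda x)^p,\,y\big\rangle_D.$$

Taking $x=\mathbf 1_v$ gives a weak superposition principle. The single vector $J_\lambda\mathbf 1_v$ bounds the value at $v$ of the resolvent of every $y\in[0,1]^V$. In particular,
$$d_v\,(J_\lambda\mathbf 1_u)_v^2\le4d_u\,(J_\lambda\mathbf 1_v)_u^p.$$

## 7 Local hypergraph partitioning

Given $k$ and $\phi$, define a time horizon and a level:
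$$T=\frac{\log(2k)}{p\,\phi}=O\Big(\frac{\log k\,\log K}{\phi}\Big),\qquad\theta=\frac{(2k)^{-242/p}}{2e^2}=k^{-O(\log K)}.$$

**Theorem 7.1.** In the setting of Theorem 5.3, let $v\in S'$. For some $\tau\le T$, the vector $g=(P_\tau\mathbf 1_v-\theta)_+$ is nonzero and satisfies
$$\mathcal E(g)\le O(\phi)\,\|g\|_D^2,\qquad\operatorname{vol}(\operatorname{supp}g)\le k/\theta.$$

To partition with given cut functions, we use the terms
$$\mathcal E_h=(1-\omega)\,\mathcal C_h+\omega\operatorname{osc}_h^2. \tag{2}$$
We take $\omega=1$ if all cut functions are standard, and $\omega=\phi$ otherwise.

**Theorem 7.2 (Single-seed Cheeger guarantee).** Let $G$ have arbitrary symmetric submodular cut functions, normalized as in Section 2, and let $P_t$ be the diffusion of (2). Let $S\ne\emptyset$ have $\varphi(S)\le\phi$ and $\operatorname{vol}(S)\le k$, where $\phi\in(0,1]$ and $k\ge2$. Then the following holds for seeds $v$ making up at least $9/10$ of the volume of $S$. Some $P_\tau\mathbf 1_v$ with $\tau\le T$ has a sweep set $C$, at level at least $\theta$, with
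$$\varphi(C)=O(\sqrt\phi),\qquad\operatorname{vol}(C)\le k^{O(\log K)}.$$
The implied constants are absolute.

The method also applies to vertex expansion. For a graph, let $\psi(S)$ be the number of vertices with a neighbor across the cut $(S,V\setminus S)$, divided by $|S|$.

**Corollary 7.3.** Consider a $\Delta$-regular graph with $\Delta\ge2$, and a set $S$ with $0<\psi(S)\le1$. Run the standard diffusion on the hypergraph of closed neighborhoods. From at least $9/10$ of the seeds in $S$, it produces a sweep set $C$ with $\psi(C)=O(\sqrt{\psi(S)})$ and $|C|\le(\Delta|S|)^{O(\log\Delta)}$.

### 7.1 Discrete-time evolution

Put $\eta=\theta^2\phi/(200kT)$ and $x_0=\mathbf 1_v$. To obtain $x_{j+1}$, choose any $z_j\in\mathcal L(x_j)$, form $x_j-\eta D^{-1}z_j$, and set the entries below $\eta^4$ to zero.

**Theorem 7.4.** Theorems 7.1 and 7.2 remain true with $P_\tau\mathbf 1_v$ replaced by some iterate $x_j$ with $j\le T/\eta$. Computing these iterates takes $k^{O(\log K)}\phi^{-O(1)}$ subgradient evaluations of individual hyperedge terms, regardless of $|V|$.

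### 7.2 Optimality of the exponents

**Theorem 7.5.** Let $q\ge3$, $\ell\ge1$ and $W\ge\max(8,q)$ be integers. There is a weighted hypergraph with the standard potential and $K=W+2q+1$, containing a set $S$ of conductance $1/q$ and volume $k=q^{\Theta(\ell)}$, for which the following holds. Put
$$\theta_*=2(2/W)^\ell=k^{-\Theta(\log K/\log q)}.$$
For every $v\in S$ and $t\ge0$:

(a) every sweep set $C$ of $P_t\mathbf 1_v$ at level at least $\theta_*$ has $\varphi(C)\ge1/5$;

(b) $\|P_t\mathbf 1_v\|_\infty\le\theta_*+e^{-t/200}$.

Take $q$ to be a large constant. Part (a) shows that the exponent $O(\log K)$ in the level $\theta$ of Theorem 7.2 has the optimal order.

Next take $q=96000$ and $t=200\log(1/\theta_*)$. Part (b) and Theorem 5.3 give $(2k)^{2/p}\ge\theta_*^{-1/2}/15$. The proof of Theorem 5.3 works for any $p\le1/3$ for which Theorem 5.1 holds. Hence Theorem 5.1 requires $p=O(1/\log K)$ as $K\to\infty$.

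---

# Supplementary Material

## A Mathematical preliminaries

We use standard subdifferential calculus [12]. Every $z\in\mathcal L(x)$ is a sum $\sum_hw_hz_h$ with $z_h\in\partial(\frac12\mathcal E_h)(x_h)$.

Let $N$ be a seminorm vanishing on constants, let $U=\frac12N^2$, and let $z\in\partial U(x)$. Then
$$\langle z,x\rangle=N(x)^2,\qquad|\langle z,y\rangle|\le N(x)N(y),\qquad cz\in\partial U(cx+a\mathbf 1)\quad(c\ge0).$$
Consequently, the semigroup $P_t$ conserves $\langle\mathbf 1,x\rangle_D$ and satisfies $P_t(cx+a\mathbf 1)=cP_tx+a\mathbf 1$.

The oscillations of $x\vee y$ and $x\wedge y$ sum to at most $\operatorname{osc}x+\operatorname{osc}y$, and neither exceeds $\max(\operatorname{osc}x,\operatorname{osc}y)$. So $\operatorname{osc}^2$ is order-preserving. Under Assumption 4.2, the same is true of each $\mathcal E_h$ and of $\mathcal E$.

**Lemma A.1.** Let $N^2$ be order-preserving, $U=\frac12N^2$ and $z\in\partial U(x)$. Then:

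(a) $\langle z,(y-x)_+\rangle\le U(y)-U(x\wedge y)$ for all $y$;

(b) $\langle z,(x-y)_+\rangle\ge U(x\vee y)-U(y)$ for all $y$;

(c) if $x\ge0$, then $z_i\le N(\mathbf 1_i)^2x_i$;

(d) (Picone's inequality) if $x>0$ and $F\ge0$, then $\langle z,F^2/x\rangle\le N(F)^2$.

*Proof.* By convexity, the left side of (a) is at most $U(x\vee y)-U(x)$, and the left side of (b) is at least $U(x)-U(x\wedge y)$. Definition 4.1 gives both claims.

For (c), apply (a) with $y=(x_i+\epsilon)\mathbf 1_i$. This gives $\epsilon z_i\le((x_i+\epsilon)^2-x_i^2)\,U(\mathbf 1_i)$. Let $\epsilon\downarrow0$.

For (d), let $0\le c<c'$ and apply (b) at the point $c'x$ with $y=F\vee cx$:
$$U(F\vee c'x)-U(F\vee cx)\le c'\,\langle z,\;F\vee c'x-F\vee cx\rangle.$$
Choose $R$ with $Rx\ge F$, sum over a partition of $[0,R]$, and let the mesh tend to zero. We obtain
$$R^2U(x)-U(F)\le\sum_iz_i\int_{F_i/x_i}^Rc\,x_i\,dc=R^2U(x)-\tfrac12\langle z,F^2/x\rangle.\qquad\square$$

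Under Assumption 4.2, part (c) gives
$$z\le Dx\qquad\text{for all }x\ge0,\ z\in\mathcal L(x). \tag{3}$$
Definition 4.1, with one vector constant, also shows that truncating a vector at a constant does not increase $\mathcal U$.

**Lemma A.2 (Comparison).** Let $x_t,y_t$ be Lipschitz curves on an interval $[0,t_1]$, with $x_0\le y_0$. Let $Z\subseteq V$, and suppose $x_t\le y_t$ on $Z$ for all $t$. Suppose that, for almost every $t$, there are $z\in\mathcal L(x_t)$ and $z'\in\mathcal L(y_t)$ with $D\dot x_t+z\le D\dot y_t+z'$ outside $Z$. Then $x_t\le y_t$ for all $t$.

*Proof.* Lemma A.1(b) and convexity give
$$\langle z,(x_t-y_t)_+\rangle\ge\mathcal U(x_t\vee y_t)-\mathcal U(y_t)\ge\langle z',(x_t-y_t)_+\rangle.$$
Hence $\frac{d}{dt}\|(x_t-y_t)_+\|_D^2\le0$ almost everywhere. $\square$

In particular, $P_t$ preserves order. Together with (3), the lemma gives $P_tx\ge e^{-t}x$ for $x\ge0$.

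**Lemma A.3 (Truncation).** For $a>0$, let $g_t=(P_t\mathbf 1_v-a)_+$. Then $\operatorname{vol}(\operatorname{supp}g_t)\le d_v/a$, and $\frac d{dt}\|g_t\|_D^2\le-\mathcal E(g_t)$ almost everywhere.

*Proof.* The first claim follows from conservation of heat. The derivative equals $-2\langle z,g_t\rangle$ for some $z\in\mathcal L(P_t\mathbf 1_v)$. Apply Lemma A.1(b) with $y=a\mathbf 1$. $\square$

## B Deferred proofs from Section 4

**Proof of Lemma 4.3.** Write $m_\ell(x)$ for the minimum in the integrand. It is convex, even and invariant under adding constants. It also satisfies $m_{c\ell}(cx)=c\,m_\ell(x)$ for $c>0$. So $\mathcal C_h$ is convex, even and homogeneous of degree two, and is therefore a squared seminorm.

Let $y,y'$ attain the minima for $x,x'$. Then $y\vee y'$ is feasible for $x\vee x'$, and $y\wedge y'$ is feasible for $x\wedge x'$. Submodularity, applied to level sets, gives
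$$\bar\delta_h(y\vee y')+\bar\delta_h(y\wedge y')\le\bar\delta_h(y)+\bar\delta_h(y').$$
Integrating over $\ell$ shows that $\mathcal C_h$ is order-preserving.

Finally, for nonconstant $x$,
$$(\bar\delta_h(x)-\ell)_+\le m_\ell(x)\le\big(1-\ell/\operatorname{osc}_h(x)\big)_+\,\bar\delta_h(x).$$
The lower bound uses $\bar\delta_h\le\operatorname{osc}_h$. The upper bound comes from shrinking $x$ toward the midpoint of its range. Integration gives the claimed bounds. $\square$

**Lemma B.1.** If $x$ is superharmonic, then $\max_hx\le3K\min_hx$ for every hyperedge $h$.

*Proof.* Take $z\in\mathcal L(x)$ with $z+Dx\ge0$. Let $m=\min_hx$, and assume $\operatorname{osc}_h(x)>0$. We can write
$$z_h=z_h^0+\omega\operatorname{osc}_h(x)(\alpha-\beta).$$
Here $z_h^0\in\partial(\frac12\mathcal E_h^0)(x_h)$, and $\alpha,\beta$ are probability vectors on the maximizers and minimizers of $x_h$, respectively.

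Let $i$ be a minimizer. Apply Lemma A.1(c) to $z_h^0$ and to the other hyperedges containing $i$:
$$0\le z_i+d_im\le2d_im-w_h\omega\operatorname{osc}_h(x)\,\beta_i.$$
Summing over the minimizers gives $\operatorname{osc}_h(x)\le2Km$. $\square$

**Proof of Lemma 4.4.** It suffices to prove the inequality on each hyperedge. Fix $h$, restrict all vectors to it, and write $N=N_h$. Let $z,z'$ now denote subgradients of $\frac12N^2$ at $x,y$. Set
$$X=\langle z,x^{p-1}y^{2-p}\rangle,\qquad Y=\langle z',x^py^{1-p}\rangle.$$

Both quantities vanish if $y=0$. Both are homogeneous of degree $p$ in $x$ and of degree $2-p$ in $y$. We may therefore assume $\min x=1$ and $\max y=1$. Put $H=3K\ge6$. Then $x\le H$ by Lemma B.1, and Assumption 4.2 gives $\operatorname{osc}/H\le N\le\operatorname{osc}$.

*Step 1: decomposition into scales.* For $0<\sigma<1$, direct integration gives
$$x^\sigma y^{1-\sigma}=(1-\sigma)y+\sigma(1-\sigma)\int_0^1(y\wedge cx)\,c^{-\sigma-1}\,dc, \tag{4}$$
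$$x^{p-1}y^{2-p}=(2-p)(1-p)\int_0^1(y-cx)_+\,c^{-p}\,dc. \tag{5}$$
Both identities use $y\le x$. Define
$$a=N(y),\qquad n_c=N(y\wedge cx),\qquad X_c=\langle cz,(y-cx)_+\rangle,\qquad I=\int_0^1n_c\,c^{-p-1}\,dc.$$
The integral $I$ is finite because $n_c\le cH$.

Pairing (4) with $z'$, for $\sigma=p$, gives
$$Y\ge(1-p)\,a\,(a-pI). \tag{6}$$
For $\sigma=p/2$, identity (4) shows that $F=x^{p/2}y^{1-p/2}$ has $N(F)\le a+pI/2$. By Lemma A.1(d),
$$X\le(a+pI/2)^2. \tag{7}$$

*Step 2: intermediate scales.* Let $c_0=1/(2H^2)$. Lemma A.1(a), applied at $cx$, gives $X_c\le\frac12(a^2-n_c^2)$. Hence $X_c+an_c\le a^2$, and
$$\int_{c_0}^1(X_c+an_c)\,c^{-p-1}\,dc\le c_0^{-p}\log(2H^2)\,a^2. \tag{8}$$

*Step 3: small scales.* Write $c=c_0u$ with $0<u\le1$. We claim that there is $\nu\ge0$, independent of $u$, with
$$X_c+an_c\le4a\nu u-\nu^2u^2.$$

- Suppose $\min y\ge1/2$. Then $cx\le y$. Take $\nu=c_0N(x)$, so that $n_c=\nu u$ and $X_c=\langle cz,y-cx\rangle\le a\nu u-\nu^2u^2$.
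- Suppose $\min y<1/2$. Then $a\ge1/(2H)$, so both $n_c$ and $cN(x)$ are at most $cH\le au$. Since $(y-cx)_+=y-y\wedge cx$, we get $X_c\le cN(x)(a+n_c)\le2a^2u$. Thus $X_c+an_c\le3a^2u$, and $\nu=a$ works.

Integrating and then maximizing over $\nu$,
$$\int_0^{c_0}(X_c+an_c)\,c^{-p-1}\,dc\le c_0^{-p}\Big(\frac{4a\nu}{1-p}-\frac{\nu^2}{2-p}\Big)\le9\,c_0^{-p}a^2. \tag{9}$$

*Step 4: conclusion.* Since $H\ge6$ and $p=1/(200\log H)$,
$$c_0^{-p}\big(9+\log(2H^2)\big)\le10\log H=\frac1{20p}.$$
So (5), (8) and (9) give
$$X\le(2-p)(1-p)\,a\Big(\frac a{20p}-I\Big). \tag{10}$$
Comparing (10) with (6) proves $X\le\frac{2-p}pY$.

We next prove $X\le4Y$. If $pI\le a/2$, then (7) and (6) give
$$X\le\tfrac{25}{16}a^2\le2(1-p)a^2\le4Y.$$
If $pI>a/2$, then $a/(20p)<I/10$, and (10) and (6) give
$$X\le-aI\le-4paI\le4Y.$$
The inequality $X\le AY$ is affine in $A$, so it holds between these two values. $\square$

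## C Deferred proofs from Sections 5 and 6

**Proof of Theorem 5.1.** (a) By adding a constant to $x$ and letting it tend to zero, we may assume $x>0$. Then $x_\tau=P_\tau x$ is bounded away from zero. The case $t=0$ is trivial, so assume $t>0$.

Since $x$ is superharmonic, Lemma A.2 gives $P_\epsilon x\le e^\epsilon x$. Applying $P_\tau$ gives $x_{\tau+\epsilon}\le e^\epsilon x_\tau$. So, for almost every $\tau$, the vector $z=-D\dot x_\tau\in\mathcal L(x_\tau)$ satisfies $z+Dx_\tau\ge0$. That is, $x_\tau$ is superharmonic.

Let $\rho=s/t$, $y_\tau=P_{\rho(t-\tau)}y$ and
$$\Phi(\tau)=\langle x_\tau^p,\,y_\tau^{2-p}\rangle_D.$$
The function $\Phi$ is Lipschitz. For almost every $\tau$, there is $z'\in\mathcal L(y_\tau)$ with
$$\Phi'(\tau)=-p\,\langle z,x_\tau^{p-1}y_\tau^{2-p}\rangle+\rho(2-p)\,\langle z',x_\tau^py_\tau^{1-p}\rangle.$$
Because $3p\le\rho\le1$, Lemma 4.4 applies with $A=\rho(2-p)/p$. Thus $\Phi'\ge0$, and $\Phi(0)\le\Phi(t)$ is the claim.

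(b) Let $\hat x$ minimize $\mathcal U(\xi)+\frac12\|\xi\|_D^2$ subject to $\xi\ge x$. Truncating at $1$ shows that $\hat x\le1$. By optimality, there is $z\in\mathcal L(\hat x)$ with $z+D\hat x\ge0$, with equality outside $Z=\{i:\hat x_i=x_i\}$. In particular, $\hat x$ is superharmonic.

For $0\le\tau\le b$, set $\xi_\tau=e^{-2b}(e^\tau\hat x-\mathbf 1)$. This curve satisfies the heat equation outside $Z$, and $\xi_0\le0$. On $Z$, we have $\xi_\tau\le e^{-b}x\le P_\tau x$. Lemma A.2 gives $\xi_b\le P_bx$. Applying $P_t$ and rearranging,
$$P_t\hat x\le e^bP_{t+b}x+e^{-b}.$$
Now apply (a) to $\hat x$, and use $x\le\hat x$. $\square$

**Proof of Corollary 5.2.** Use Theorem 5.1(b) with $x=\mathbf 1_v$, $y=\mathbf 1_u$ and $s=t$. It gives
$$e^{1-b}=\varepsilon^{1/p}\le e^b(P_{t+b}\mathbf 1_v)_u+e^{-b}.$$
Hence $(P_{t+b}\mathbf 1_v)_u\ge e^{-2b}$. $\square$

**Lemma C.1.** Let $\operatorname{vol}(S)\le k$ and $\mu\ge0$. Let $f$ minimize $\mathcal E(f)-\mu\|f\|_D^2$ over $0\le f\le\mathbf 1_S$. If $f_v^2\ge1/2$, then for all $t\ge0$,
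$$\max_SP_t\mathbf 1_v\ge e^{-2}(2k)^{-2/p}e^{-12\mu t}.$$

*Proof.* The concave part of the objective lies below its tangent at $f$. So $f$ also minimizes the convex function $\mathcal U(\cdot)-\mu\langle f,\cdot\rangle_D$ over the box. Hence some $z\in\mathcal L(f)$ has $z_i\le\mu d_if_i$ wherever $f_i>0$. By (3), the same inequality holds where $f_i=0$. Lemma A.2 now gives $P_sf\ge e^{-\mu s}f$.

For $\tau\ge0$, put $b(\tau)=1+6\mu\tau+\frac1p\log(2k)$. Write $b=b(\tau)$ and $M=\max_SP_{\tau+b}\mathbf 1_v$. Theorem 5.1(b), with $x=\mathbf 1_v$, $y=f$ and $s=3p\tau$, gives
$$\tfrac12e^{-6p\mu\tau}\le k\,(e^bM+e^{-b})^p.$$
Thus $e^{1-b}\le e^bM+e^{-b}$, and $M\ge e^{-2b}$.

If $t\ge b(0)$, choose $\tau$ with $\tau+b(\tau)=t$, and use $b(\tau)\le b(t)$. If $t<b(0)$, use $(P_t\mathbf 1_v)_v\ge e^{-t}$. In both cases the maximum is at least $e^{-2b(t)}$, as claimed. $\square$

**Proof of Theorem 5.3.** Take $\mu=20\phi$ in Lemma C.1. Comparing $f$ with $\mathbf 1_S$ gives $\|f\|_D^2\ge\frac{19}{20}\operatorname{vol}(S)$. By Markov's inequality applied to $1-f^2$, the set $S'=\{f^2\ge1/2\}$ has volume at least $\frac9{10}\operatorname{vol}(S)$. $\square$

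**Proof of Theorem 5.4.** Use Lemma A.3 with $a=d_v/k$. The support of $g_t$ has volume at most $k$, so $\|g_t\|_D^2\le d_ve^{-\Lambda(k)t}$. This gives the upper bound.

For the lower bound, let $f$ attain $\Lambda(k)$, scaled so that $\max f=f_v=1$. It is a minimizer in Lemma C.1 for $S=\operatorname{supp}f$ and $\mu=\Lambda(k)$. $\square$

**Proof of Theorem 6.1.** Let $\xi=J_\lambda x$ and $\zeta=J_\lambda y$. By truncation, $\min x\le\xi\le1$ and $0\le\zeta\le1$. By continuity of $J_\lambda$, we may assume $x>0$.

Optimality gives $z=\lambda D(x-\xi)\in\mathcal L(\xi)$ and $\lambda D(y-\zeta)\in\mathcal L(\zeta)$. Since $\lambda\le1$, we have $z+D\xi\ge0$, so $\xi$ is superharmonic. Lemma 4.4 with $A=4$ gives
$$\langle x,\xi^{p-1}\zeta^{2-p}\rangle_D+3\langle\xi^p,\zeta^{2-p}\rangle_D\le4\langle y,\xi^p\zeta^{1-p}\rangle_D.$$
The left side is at least $\langle x,\zeta^2\rangle_D$, and the right side is at most $4\langle y,\xi^p\rangle_D$. $\square$

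## D Deferred proofs from Section 7

**Proof of Theorem 7.1.** By Theorem 5.3, $\max P_T\mathbf 1_v\ge2\theta$. So $g_t=(P_t\mathbf 1_v-\theta)_+$ satisfies $\|g_T\|_D\ge\theta$, while $\|g_0\|_D^2\le k$. By Lemma A.3, $\|g_t\|_D\ge\theta$ throughout $[0,T]$, and
$$\frac1T\int_0^T\frac{\mathcal E(g_t)}{\|g_t\|_D^2}\,dt\le\frac{\log(k/\theta^2)}T=O(\phi).$$
Some $\tau$ therefore has the required quotient. Lemma A.3 also bounds the support. $\square$

**Proof of Theorem 7.2.** By Lemma 4.3, the terms (2) satisfy Assumption 4.2 and $\mathcal E_h\ge\bar\delta_h^2$. The hyperedges meeting $S$ have total weight at most $\operatorname{vol}(S)$. Hence $\mathcal E(\mathbf 1_S)\le\min(1,2\phi)\operatorname{vol}(S)$. Apply Theorem 7.1 with $\min(1,2\phi)$ in place of $\phi$. This does not increase $T$.

The rounding is the usual Cheeger argument [9, 18]. For $g\ge0$, we have $\bar\delta_h(g^2)\le2(\max_hg)\,\bar\delta_h(g)$. By Cauchy–Schwarz,
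$$\sum_hw_h\bar\delta_h(g^2)\le2\|g\|_D\sqrt{\mathcal E(g)}.$$
The left side is the integral over $a>0$ of the cut value of $\{g^2>a\}$. The integral of the volume of this set is $\|g\|_D^2$. So some sweep set $C\subseteq\operatorname{supp}g$ satisfies
$$\varphi(C)\le2\sqrt{\mathcal E(g)}\,/\,\|g\|_D. \tag{11}$$
This proves the theorem. $\square$

**Proof of Corollary 7.3.** Give each closed neighborhood $h_i$ weight one, keeping repeated copies. All degrees equal $\Delta+1$, and $K=(\Delta+1)^2$. We also have $\mathcal E(\mathbf 1_S)=\psi(S)|S|$. Theorem 7.1 gives $g$ with the required support size and $\mathcal E(g)=O(\psi(S))\|g\|_2^2$.

As in [6], we use
$$\operatorname{osc}_{h_i}(g^2)\le\operatorname{osc}_{h_i}(g)\,\big(2g_i+\operatorname{osc}_{h_i}(g)\big).$$
The sum over $i$ is at most $2\|g\|_2\sqrt{\mathcal E(g)}+\mathcal E(g)$. Averaging over the level sets of $g^2$ finishes the proof. $\square$

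**Proof of Theorem 7.4.** By (3), the iterates are non-negative. Their total heat is at most $d_v$, so their supports have volume at most $k/\eta^4$. Each vertex lies in at most $K$ hyperedges, since $w_h\ge d_i/K$ for $i\in h$. Hyperedges that miss the support have zero subgradient. This proves the bound on evaluations.

For accuracy, note that $\mathcal E(x)\le2\|x\|_D^2$. Hence $\|D^{-1}z\|_D^2\le2\mathcal E(x)$ for $z\in\mathcal L(x)$. It follows that neither process increases the $D$-norm, and that both have speed at most $B=2\sqrt k$.

Consider one step $\tilde x(s)=x_j-sD^{-1}z_j$, for $0\le s\le\eta$. Let $z\in\mathcal L(P_{j\eta+s}\mathbf 1_v)$ be the subgradient that drives the continuous flow. Monotonicity of $\mathcal L$ gives
$$\frac d{ds}\,\tfrac12\|\tilde x(s)-P_{j\eta+s}\mathbf 1_v\|_D^2\le-\langle z_j-z,\;\tilde x(s)-x_j\rangle\le2B^2\eta.$$
So the step adds at most $16k\eta^2$ to the squared error. Zeroing the small entries then moves the vector by at most $\eta^2\sqrt k$. By induction,
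$$\|x_j-P_{j\eta}\mathbf 1_v\|_D\le\sqrt k\,\big(4\eta\sqrt j+j\eta^2\big).$$
For $\tau$ as in Theorem 7.1 and $j=\lfloor\tau/\eta\rfloor$, we conclude that
$$\|x_j-P_\tau\mathbf 1_v\|_D\le7\sqrt{k\eta T}\le\theta\sqrt\phi/2.$$

Let $\tilde g=(x_j-\theta)_+$, and recall that $\|g\|_D\ge\theta$. Then $\|\tilde g\|_D\ge\|g\|_D/2$, and
$$\sqrt{\mathcal E(\tilde g)}\le\sqrt{\mathcal E(g)}+\sqrt2\,\|\tilde g-g\|_D=O(\sqrt\phi)\,\|\tilde g\|_D.$$
The support of $\tilde g$ has volume at most $k/\theta$. The rounding (11) applies to $\tilde g$ unchanged. $\square$

**Proof of Theorem 7.5.**

*Construction.* By Erdős and Sachs [13], there is a $q$-regular graph $\Gamma$ with girth greater than $2\ell$ and $q^{O(\ell)}$ vertices. Its girth forces it to have at least $(q-1)^\ell$ vertices. Let $S$ be its edge set.

For each vertex $a$ of $\Gamma$, create a path $o_{a,0},\dots,o_{a,L}$, in which the edge $\{o_{a,i},o_{a,i+1}\}$ has weight $2^iW$. Add a hyperedge $h_a$ of weight one, consisting of $o_{a,0}$ and the $q$ elements of $S$ incident to $a$. Choose $L$ so large that $\theta_0:=2/(2^{L-1}W)\le\theta_*/4$.

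Elements of $S$ have degree two, so $\varphi(S)=1/q$. The maximum defining $K$ is attained by the hyperedges $h_a$ and equals $W+2q+1$. The total heat is two, so every endpoint $o_{a,L}$ always has value at most $\theta_0$.

*Distant elements of $S$ stay cold.* Measure distance from $v$ in the line graph of $\Gamma$. Let $m_j$ be the supremum, over all times, of the values at distance at least $j$. Then $m_0\le1$.

Let $e\in S$ be at distance at least $j+1$, and let $a$ be an endpoint of $e$. All elements of $h_a\cap S$ are at distance at least $j$. So heat enters $o_{a,0}$ through $h_a$ at rate at most $m_j$.

The profile $2^{1-i}m_j/W+\theta_0$ carries current exactly $m_j$ along each edge of the path. By the maximum principle on the path, it bounds the value at $o_{a,i}$ at all times.

The vertex $e$ starts at zero. It gains heat only when it is a minimizer in one of its two hyperedges, and its value is then at most that of the corresponding $o_{a,0}$. Therefore $m_{j+1}\le2m_j/W+\theta_0$, which gives
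$$m_\ell\le(2/W)^\ell+2\theta_0\le\theta_*.$$

*The warm region expands.* Let $C$ be a sweep set at level at least $\theta_*$. It contains no $o_{a,L}$. The elements of $C\cap S$ lie at distance less than $\ell$ from $v$, so they form a forest in $\Gamma$.

This forest touches at least $|C\cap S|$ vertices $a$. For each of them, either $h_a$ is cut, or $o_{a,0}\in C$ and an edge of its path is cut. So $\operatorname{vol}(C\cap S)$ is at most twice the cut value of $C$.

If $C$ meets a path and $i$ is its last index there, then an edge of weight $2^iW$ is cut. The volume of $C$ on that path is at most $3\cdot2^iW$. Altogether, $\operatorname{vol}(C)$ is at most five times the cut value, which proves (a).

By (a) and (11), $g_t=(P_t\mathbf 1_v-\theta_*)_+$ satisfies $\mathcal E(g_t)\ge\|g_t\|_D^2/100$. Lemma A.3 gives $\|g_t\|_D^2\le2e^{-t/100}$. All degrees are at least two, so (b) follows. $\square$
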